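# Path following by primal-dual Newton iterates near nonisolated, strictly complementary solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Armand, Benoist and Orban proved that primal-dual Newton iterates become tangent to the central path when the barrier parameter $\mu_k$ converges subquadratically and the Jacobian of the optimality system is nonsingular. We extend this property to singular Jacobians without modifying the iteration. We assume strict complementarity, and that the solutions form a smooth manifold, tangent to the kernel of the Jacobian, with a nondegenerate analytic center. The sequence $\{\mu_k\}$ is nonincreasing, and the method starts near the center, at distance $O(\mu_0)$ from the manifold, in almost any direction. If the manifold is flat and $\mu_k^2/\mu_{k+1}$ is small and tends to zero, the iterates converge and their distance to the manifold is asymptotically proportional to $\mu_k$. The limit is the center when $\sum\mu_{k+1}/\mu_k$ diverges, a condition that cannot be dropped. Under the Mangasarian–Fromovitz condition and second-order sufficiency at the center, the primal iterates are tangent to the central path even if the series converges. On a curved manifold, the path is followed from points within a small multiple of $\sqrt{\mu_0}$ of the center, provided that $\inf\mu_{k+1}/\mu_k>(3-\sqrt5)/2$. This threshold is sharp.

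**Key words.** nonlinear programming, primal-dual interior point method, central path, degenerate problem, analytic center

**AMS subject classification.** 65K05, 90C26, 90C30, 90C51

## 1 Introduction

This paper deals with the problem
$$\min f(x)\quad\text{s.t.}\quad c(x)=0,\quad x\ge0, \tag{1.1}$$
with $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$. Write $w=(x,y,z)$, $v=(x,z)$ and $\ell(w)=f(x)+y^\top c(x)-z^\top x$. The optimality system is
$$F(w):=\big(\nabla_x\ell(w),\ c(x),\ XZe\big)=0,\qquad v\ge0, \tag{1.2}$$
where $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$ and $e=(1,\dots,1)^\top$. With $\tilde e=(0,0,e)$, the central path $w(\mu)$ solves $F(w)=\mu\tilde e$. Given barrier parameters $\mu_k>0$, the primal-dual Newton iteration is
$$F'(w_k)(w_{k+1}-w_k)+F(w_k)=\mu_{k+1}\tilde e. \tag{1.3}$$

Armand, Benoist and Orban [3, Theorem 5.2] studied (1.3) near a solution satisfying linear independence of the active gradients, second-order sufficiency and strict complementarity. For $\mu_k\to0$ with $\liminf\mu_{k+1}/\mu_k^\gamma>0$ and $1<\gamma<2$, they showed that
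$$w_k=w(\mu_k)+o(\mu_k), \tag{1.4}$$
although nothing in (1.3) enforces positivity or centrality. Later work extended the analysis to the fraction to the boundary rule [1], to inexact solves [2] and to a globalized method [4]. Higher-order steps are analyzed in [9]. These results rest on a nonsingular Jacobian at the solution, which excludes nonunique multipliers and nonisolated minimizers.

Fast local convergence on degenerate problems has been obtained by controlling, modifying or regularizing the step, with $\mu$ tied to the progress of the iterates [5, 11, 12, 14]. Under the Mangasarian–Fromovitz constraint qualification (MFCQ), strict complementarity and a second-order condition, the central path is known to end at the analytic center of the multiplier set [10, 13]. For monotone *linear* complementarity problems, Bonnans and Gonzaga [6] proved that many Newton-based methods converge, and that they reach the analytic center if they are not too fast. The separate treatment of large and small variables, and the role of the series $\sum\mu_{k+1}/\mu_k$, go back to that work. Our regular directions are modeled on those of Griewank [8] for Newton's method at a singular root.

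We extend the theorem of [3] to a manifold of solutions of a possibly nonconvex problem, keeping strict complementarity. After the distance to the manifold is divided by $\mu_k$, iteration (1.3) becomes, up to error terms, Newton's method on a nonsingular system, *damped along the manifold by the factor $\mu_{k+1}/\mu_k$*. This has three consequences, under the assumptions of Section 2.

First, on a flat manifold the iterates converge for every nonincreasing sequence with $\mu_k^2/\mu_{k+1}$ small and tending to zero. If the series diverges, they converge to the center and satisfy (1.4) in the directions normal to the manifold (Theorem 4.1).

Second, when only the multipliers are nonunique, $x_k=x(\mu_k)+o(\mu_k)$ holds even if the multipliers converge to a point other than the end of the central path. For starting points otherwise close to the path, this remains true on an explicit set of multipliers, which need not be small (Theorem 5.4).

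Third, curvature of the manifold limits the speed at which the path can be followed. The critical ratio is $\mu_{k+1}/\mu_k=(3-\sqrt5)/2$ (Theorem 4.2 and Proposition 4.3).

Our setting is narrower than that of [3] in two respects: $\{\mu_k\}$ is nonincreasing, and the starting points do not fill a ball. Example 7.1 shows that without linear independence neither a ball of starting points nor (1.4) for the full vector $w_k$ can be retained.

Section 2 states the assumptions and Section 3 analyzes one Newton step. The main results are in Section 4. Section 5 derives the assumptions from standard conditions. Section 6 extends the result of [3] on the acceptance of unit steps, and Section 7 gives two examples.

## 2 Notation and assumptions

Norms are Euclidean. The blocks of $u\in\mathbb R^{2n+m}$ are written $u^x,u^y,u^z$. We set
$$\sigma_k=\mu_{k+1}/\mu_k,\qquad \eta_k=\mu_k^2/\mu_{k+1}.$$
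For a nonincreasing sequence, $0<\sigma_k\le1$, $\mu_k\le\eta_k$ and $\sigma_k\eta_k=\mu_k$. We will use the following elementary fact about nonnegative sequences:
$$\beta_{k+1}\le(1-\gamma_k)\beta_k+\gamma_k\epsilon_k,\quad \gamma_k\le1,\quad \textstyle\sum\gamma_k=\infty,\quad\epsilon_k\to0\quad\Longrightarrow\quad\beta_k\to0. \tag{2.1}$$

Fix a solution $w^*$ of (1.2), and let $\mathcal A=\{i:x_i^*=0\}$ and $\mathcal I=\{i:x_i^*>0\}$.

**Assumption 2.1** The functions $f$ and $c$ have Lipschitz continuous second derivatives near $x^*$.

**Assumption 2.2** Strict complementarity holds: $x^*+z^*>0$.

The Jacobian of $F$ is
$$F'(w)=\begin{pmatrix}\nabla^2_{xx}\ell(w)&\nabla c(x)&-I\\ \nabla c(x)^\top&0&0\\ Z&0&X\end{pmatrix}.$$
Let $T=\ker F'(w^*)$ and let $P$ be the orthogonal projector onto $T^\perp$.

**Assumption 2.3** One of the following holds.

(a) Every $\xi\in T$ has $\xi^x=0$. We then set $h=0$.

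(b) The functions $f$ and $c$ are $C^4$ near $x^*$. There is a $C^2$ map $h$ from a neighborhood of $0$ in $T$ into $T^\perp$, with $h(0)=0$ and $h'(0)=0$, such that $F(w^*+s+h(s))=0$.

Put $p(s)=w^*+s+h(s)$ and $M(s)=F'(p(s))$. In case (a), $F$ is affine in $(y,z)$ for fixed $x$, so $F(p(s))=0$ for all $s\in T$ and $M$ is affine. In both cases $M$ is $C^2$ and $M(s)p'(s)=0$.

Let $S$ be the set of points $p(s)$ with $s$ in a small fixed ball. By Assumption 2.2, these points satisfy $x_{\mathcal A}=0$, $z_{\mathcal I}=0$, $x_{\mathcal I}>0$ and $z_{\mathcal A}>0$, so they solve (1.2). We call $S$ *flat* if $h=0$. Define
$$\Phi(s)=\varphi(p(s)),\qquad \varphi(w)=\sum_{i\in\mathcal A}\log z_i-\sum_{i\in\mathcal I}\log x_i .$$

**Assumption 2.4** The point $w^*$ is a nondegenerate analytic center of $S$: $\Phi'(0)=0$ and $\Phi''(0)$ is nonsingular.

Assumptions 2.3 and 2.4 hold trivially when $T=\{0\}$, which is the situation of [3].

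Given $\mu>0$, a point $w$ near $w^*$ has a unique representation
$$w=p(s)+\mu u,\qquad s\in T,\quad u\in T^\perp. \tag{2.2}$$
We write $(s_k,u_k)$ for the coordinates of $w_k$ with $\mu=\mu_k$. Since $F(w)=M(s)\mu u+O(\|\mu u\|^2)$ and $M(0)$ is injective on $T^\perp$,
$$\|\mu u\|=O(\|F(w)\|)\quad\text{near }w^*. \tag{2.3}$$
In particular, $S$ contains all the zeros of $F$ near $w^*$.

The Jacobian of the map $(s,u)\mapsto M(s)u$ is the operator
$$J(s,u)(\xi,b)=(M'(s)\xi)u+M(s)b,\qquad(\xi,b)\in T\times T^\perp .$$
We call $u\in T^\perp$ a *regular direction* if $J(0,u)$ is invertible.

## 3 Preliminary results

Assumptions 2.1–2.4 are in force throughout this section.

**Lemma 3.1** *There is a unique $u^*\in T^\perp$ such that $M(0)u^*=\tilde e$. It is a regular direction, and*
$$z_i^*(u^*)^x_i=1\quad(i\in\mathcal A),\qquad x_i^*(u^*)^z_i=1\quad(i\in\mathcal I). \tag{3.1}$$

*Proof.* Let $w\in S$ and $\xi\in\ker F'(w)$. The last block of $F'(w)\xi=0$ gives $\xi^x_{\mathcal A}=0$ and $\xi^z_{\mathcal I}=0$. Define $\nu(w,\xi)=(\xi^x,\xi^y,q)$, with $q_i=-\xi_i^z/z_i$ for $i\in\mathcal A$ and $q_i=\xi_i^x/x_i$ for $i\in\mathcal I$. Then $Zq=-\xi^z$ and $Xq=\xi^x$, so
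$$F'(w)^\top\nu(w,\xi)=0,\qquad \nu(w,\xi)^\top\tilde e=-\varphi'(w)\xi .$$
The map $\nu(w,\cdot)$ is injective, hence onto $\ker F'(w)^\top$. Thus $\Phi'(0)=0$ means that $\tilde e$ lies in the range of $M(0)$. This gives $u^*$, and (3.1) is the last block of its equation.

Fix $\xi\in T$ and put $\nu(s)=\nu(p(s),p'(s)\xi)$. The identities above give $\nu(s)^\top(M(s)u^*-\tilde e)=\Phi'(s)\xi$. Differentiating at $s=0$ in a direction $\zeta$, and using $\nu(0)^\top M(0)=0$, we get
$$\nu(0)^\top J(0,u^*)(\zeta,b)=\Phi''(0)[\xi,\zeta]\quad\text{for all }b\in T^\perp .$$
If $J(0,u^*)(\zeta,b)=0$, then $\zeta=0$ because $\xi$ is arbitrary. Then $M(0)b=0$, so $b=0$. □

The determinant of $J(0,u)$ is a polynomial in $u$ that does not vanish at $u^*$. The regular directions therefore form an open subset of $T^\perp$ whose complement has measure zero.

Note also that (2.2) gives $x_{\mathcal A}=\mu u^x_{\mathcal A}$ and $z_{\mathcal I}=\mu u^z_{\mathcal I}$. By (3.1),
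$$v>0\quad\text{whenever }\|s\|,\ \|u-u^*\|\text{ and }\mu\text{ are small.} \tag{3.2}$$

**Lemma 3.2** *Let $w=p(s)+\mu u$ with $u$ bounded and $s$ small (in case (a), $s$ need only be bounded). As $\mu\downarrow0$, uniformly in $(s,u)$,*
$$F(w)=\mu M(s)u+O(\mu^2),\qquad F'(w)=M(s)+O(\mu), \tag{3.3}$$
$$F'(w)p'(s)\xi=\mu(M'(s)\xi)u+O(\mu^2\|\xi\|)\quad(\xi\in T). \tag{3.4}$$
*For small $\mu$, the equation $F(w)=\mu\tilde e$ has exactly one solution $w(\mu)$ with coordinates in a fixed small ball around $(0,u^*)$. It satisfies $v(\mu)>0$ and*
$$w(\mu)=w^*+O(\mu),\qquad P(w(\mu)-w^*)=\mu u^*+O(\mu^2). \tag{3.5}$$

*Proof.* The estimates (3.3) follow from the Lipschitz continuity of $F'$. In case (b), (3.4) is Taylor's formula for $F'$ at $p(s)$, together with $M(s)p'(s)=0$ and the symmetry of $F''$. In case (a),
$$F'(w)\xi=(\nabla c(x)\xi^y-\xi^z,\ 0,\ X\xi^z),\qquad x=x^*+\mu u^x,$$
and this vector vanishes for $x=x^*$. Its first-order term is $\mu$ times
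$$\Big(\sum_j\xi_j^y\nabla^2c_j(x^*)u^x,\ 0,\ \operatorname{diag}(u^x)\xi^z\Big)=(M'(s)\xi)u, \tag{3.6}$$
which proves (3.4).

Let $G_\mu(s,u)=F(p(s)+\mu u)/\mu-\tilde e$. By (3.3) and (3.4), $G_\mu(0,u^*)=O(\mu)$ and $G_\mu'=J+O(\mu)$. For small $\mu$, the map $\mathrm{id}-J(0,u^*)^{-1}G_\mu$ is therefore a contraction, with ratio $1/2$, of a fixed closed ball around $(0,u^*)$. Its fixed point is $(0,u^*)+O(\mu)$. The conclusions follow from (3.2) and $h(s)=O(\|s\|^2)$. □

The next lemma exhibits the damping. We set $\kappa=0$ if $M$ is affine and $\kappa=1$ otherwise.

**Lemma 3.3** *Let $Q$ be a compact set of pairs $(s,u)$, as in Lemma 3.2, on which $J$ is invertible. There are $\delta_0>0$ and $C\ge1$ with the following property. Let $(s,u)\in Q$, $0<\mu^+\le\mu$, $\sigma=\mu^+/\mu$ and $\eta=\mu^2/\mu^+\le\delta_0$. Then $F'$ is nonsingular at $w=p(s)+\mu u$, and the Newton iterate for the parameter $\mu^+$ is*
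$$w^+=p(s)+\sigma p'(s)\xi+\mu^+b,\qquad\text{where}\quad(\xi,b)=J(s,u)^{-1}\tilde e+O(\eta). \tag{3.7}$$
*Moreover,*
$$J(s,u)(\xi+s,\,b-u^*)=(M'(s)s)(u-u^*)+O(\kappa\|s\|^2+\eta), \tag{3.8}$$
$$\Delta:=\|\xi+s\|+\|b-u^*\|\le C\big(\|s\|\,\|u-u^*\|+\kappa\|s\|^2+\eta\big). \tag{3.9}$$
*The pair $J(s,u)^{-1}\tilde e$ satisfies (3.9) with $\eta=0$.*

*Proof.* Every vector can be written uniquely as $d=\sigma p'(s)\xi+\mu^+b-\mu u$ with $(\xi,b)\in T\times T^\perp$. By (3.3), $F(w)-\mu F'(w)u=O(\mu^2)$. With (3.4) and $\sigma\mu=\mu^+$, the equation $F(w)+F'(w)d=\mu^+\tilde e$, divided by $\mu^+$, becomes
$$\big(J(s,u)+O(\mu)\big)(\xi,b)=\tilde e+O(\eta).$$
Since $\mu\le\eta$, this system is nonsingular for small $\delta_0$, and (3.7) follows. Next, $\tilde e=M(0)u^*$ gives
$$\tilde e+J(s,u)(s,-u^*)=(M'(s)s)(u-u^*)+\big(M(0)-M(s)+M'(s)s\big)u^* .$$
The last term is $O(\kappa\|s\|^2)$. This proves (3.8), and (3.9) follows because $J^{-1}$ is bounded on $Q$. The same computation proves the last assertion. □

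By (3.7), the coordinates of $w^+$ relative to $\mu^+$ are
$$s^+=(1-\sigma)s+\sigma(\xi+s),\qquad u^+=b-R/\mu^+, \tag{3.10}$$
where $R=h(s+\sigma\xi)-h(s)-\sigma h'(s)\xi$, provided $s^+$ lies in the domain of $h$. Up to the error $O(\eta)$ and the curvature term $R/\mu^+$, this is a Newton step for $M(s)u=\tilde e$, with steplength $\sigma$ in $s$ and $1$ in $u$.

## 4 Local convergence analysis

We begin with the flat case.

**Theorem 4.1** *Let Assumptions 2.1–2.4 be satisfied with $h=0$. Let $K$ be a compact set of regular directions and let $r>0$. There are $\delta>0$ and $C'>0$ such that, for every nonincreasing positive sequence $\{\mu_k\}$ with*
$$\sup_k\eta_k\le\delta,\qquad\eta_k\to0, \tag{4.1}$$
*and every $w_0$ with $\|s_0\|\le\delta$ and $u_0\in K$, iteration (1.3) is well defined and the following hold.*

*(i) For all $k\ge1$, $v_k>0$, $\|s_k\|\le r$ and $\|u_k-u^*\|\le r$.*

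*(ii) The sequence $\{w_k\}$ converges to a solution $w^*+s_\infty$ of (1.2), and $u_k\to u_\infty\ne0$ with $\|u_\infty-u^*\|\le C'\kappa\|s_\infty\|^2$. In particular, $\operatorname{dist}(w_k,S)/\mu_k\to\|u_\infty\|$.*

*(iii) If $\sum\sigma_k=\infty$, then $w_k\to w^*$, $F(w_k)=\mu_k\tilde e+o(\mu_k)$ and*
$$P\big(w_k-w(\mu_k)\big)=o(\mu_k). \tag{4.2}$$

*(iv) If $\sum\sigma_k\le1/2$, then $\|s_\infty-s_0\|\le C'\big(\|s_0\|\sum\sigma_k+\mu_0\big)$.*

*(v) If $M$ is affine, (4.2) holds whether or not $\sum\sigma_k$ diverges. In case (a) of Assumption 2.3, it follows that $x_k=x(\mu_k)+o(\mu_k)$.*

*Proof.* Choose $r_0>0$ such that $J$ is invertible on
$$Q=\{\|s\|\le r_0\}\times\big(K\cup\{\|u-u^*\|\le r_0\}\big),$$
and let $\delta_0$ and $C$ be given by Lemma 3.3. We are free to decrease $r$. We take $r\le r_0$, $8Cr\le1$ and $r<\|u^*\|$, with $r$ small enough for (3.2). We also take $\delta\le\min\{\delta_0,r\}$ with $4C\delta\le r$.

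Put $\beta_k=\|s_k\|$ and $a_k=\|u_k-u^*\|$. Since $R=0$, (3.10) gives
$$\beta_{k+1}\le(1-\sigma_k)\beta_k+\sigma_k\Delta_k,\qquad a_{k+1}\le\Delta_k .$$
As $K$ is bounded, (3.9) gives $\Delta_0=O(\beta_0+\eta_0)$. Hence $\beta_1,a_1\le r$ for small $\delta$. If $\beta_k,a_k\le r$, then $\Delta_k\le\beta_k/4+C\eta_k$, so
$$\beta_{k+1}\le\big(1-\tfrac34\sigma_k\big)\beta_k+C\sigma_k\eta_k\le r,\qquad a_{k+1}\le\tfrac14\beta_k+C\eta_k\le r. \tag{4.3}$$
Induction and (3.2) prove (i). So far we have used only $\eta_k\le\delta$.

Assume that $\sum\sigma_k=\infty$. By (4.3) and (2.1), $\beta_k\to0$, and then $a_k\to0$. This proves (ii) in this case. The residual estimate in (iii) follows from (3.3). Formula (4.2) follows from (3.5), which gives
$$P(w_k-w(\mu_k))=\mu_k(u_k-u^*)+O(\mu_k^2). \tag{4.4}$$

Assume now that $\sum\sigma_k<\infty$. The vectors $\xi_k$ are bounded and $s_{k+1}-s_k=\sigma_k\xi_k$, so $s_k$ has a limit $s_\infty$. Write $J(s,u)^{-1}\tilde e=(\Xi(s,u),\Psi(s,u))$ and let $U=\{\|u-u^*\|\le r\}$. For $\|s\|\le r$, the last assertion of Lemma 3.3 shows that $\Psi(s,U)\subset U$ and that $\|\Xi(s,u)\|\le2\|s\|$ on $U$. For $u,u'\in U$,
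$$J(s,u')\big[(\Xi,\Psi)(s,u')-(\Xi,\Psi)(s,u)\big]=\big(M'(s)\,\Xi(s,u)\big)(u-u').$$
Thus $\Psi(s,\cdot)$ has a Lipschitz constant $O(r)$, which is at most $1/2$ for small $r$.

Let $u_\infty\in U$ be the fixed point of $\Psi(s_\infty,\cdot)$. By (3.7) and the uniform continuity of $\Psi$, we have $u_{k+1}=\Psi(s_\infty,u_k)+o(1)$. Therefore $\|u_{k+1}-u_\infty\|\le\frac12\|u_k-u_\infty\|+o(1)$, and $u_k\to u_\infty$. Estimate (3.9) with $\eta=0$ gives
$$\|u_\infty-u^*\|\le Cr\|u_\infty-u^*\|+C\kappa\|s_\infty\|^2,$$
which completes (ii).

If $\kappa=0$, then $u_\infty=u^*$ and (4.4) gives (4.2). In case (a), $P$ does not change the $x$-block. This proves (v).

Finally, there is a constant $C_1$ such that, for all $k\ge0$,
$$\|s_{k+1}-s_k\|\le\sigma_k(\beta_k+\Delta_k)\le C_1(\sigma_k\beta_k+\mu_k).$$
If $\sum\sigma_k\le1/2$, then $\sum\mu_k\le2\mu_0$, and induction gives $\beta_k\le\exp(C_1/2)(\beta_0+2C_1\mu_0)$. Summing the displayed inequality proves (iv). □

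When $T=\{0\}$, all directions are regular, $P=I$, and (v) is exactly (1.4).

When $T\ne\{0\}$, part (iv) shows that divergence of the series cannot be dropped from (iii), for any problem. Indeed, fix a summable sequence $\{\sigma_k\}$ and a small $s_0\ne0$. If the method is started from $s_0$ at a sufficiently late index, then $s_\infty\neq0$. Superlinear convergence of $\{\mu_k\}$ is compatible with convergence to the center, as $\sigma_k=1/(k+2)$ shows. The rules $\mu_{k+1}=\mu_k^\gamma$ with $1<\gamma<2$ fall in the summable case.

On a curved manifold, the term $R/\mu^+$ in (3.10) is of order $\sigma\|s\|^2/\mu$. At each step, $\|s\|^2/\mu$ is multiplied by about $(1-\sigma)^2/\sigma$. This factor equals one at
$$\sigma_*=(3-\sqrt5)/2\approx0.382 .$$

**Theorem 4.2** *Let Assumptions 2.1–2.4 be satisfied. Let $K$ be a compact set of regular directions, $r>0$ and $\sigma_*<\underline\sigma<1$. There is $\delta>0$ with the following property. If $\mu_0\le\delta$, $\mu_k\to0$, $\underline\sigma\le\sigma_k\le1$ for all $k$, $\|s_0\|\le\delta\sqrt{\mu_0}$ and $u_0\in K$, then (1.3) is well defined, and part (i) and all the conclusions of part (iii) of Theorem 4.1 hold. Moreover, $s_k=o(\sqrt{\mu_k})$.*

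*Proof.* Take $Q$ and $C$ as in the previous proof. Increase $C$ so that $\|R\|\le C\sigma^2\|\xi\|^2$, which is possible because $h$ is $C^2$. Let $q=(1-\underline\sigma)/\sqrt{\underline\sigma}<1$, and put
$$t_k=\|s_k\|/\sqrt{\mu_k},\qquad D_k=\Delta_k/\sqrt{\mu_k},\qquad a_k=\|u_k-u^*\|.$$
We may assume $\mu_0\le1$, and we have $\eta_k\le3\mu_k$. From (3.9) and (3.10),
$$D_k\le Ct_k(a_k+t_k)+3C\sqrt{\mu_k},$$
$$t_{k+1}\le qt_k+D_k,\qquad a_{k+1}\le D_k+C(t_k+D_k)^2 .$$
Decrease $r$ as before and so that $8Cr\le1-q$. Take $\delta$ with $3\delta\le\delta_0$ and $3C\sqrt\delta\le(1-q)r/4$.

Since $D_0=O(\sqrt\delta)$, we have $t_1,a_1\le r$ for small $\delta$. If $t_k,a_k\le r$, then
$$D_k\le\tfrac{1-q}4\,t_k+3C\sqrt{\mu_k}\le\tfrac{1-q}2\,r .$$
It follows that $t_{k+1}\le r$ and $a_{k+1}\le r/2+4Cr^2\le r$. This proves (i).

Moreover, $t_{k+1}\le\frac{1+3q}4t_k+3C\sqrt{\mu_k}$, so $t_k\to0$. Hence $D_k\to0$ and $a_k\to0$. Since $h(s_k)=O(t_k^2\mu_k)=o(\mu_k)$, the remaining conclusions follow from (3.3) and (3.5). □

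The threshold cannot be lowered.

**Proposition 4.3** *Let Assumptions 2.1–2.4 be satisfied, with $T\ne\{0\}$ and $h''(0)[\xi,\xi]\neq0$ for all nonzero $\xi\in T$. Let $\sigma_k=\sigma\in(0,\sigma_*)$ for all $k$. There are $r,\delta,\Gamma>0$ such that, if $\mu_0\le\delta$ and $\|s_0\|\ge\Gamma\mu_0$, the bounds $\|s_k\|\le r$ and $\|u_k-u^*\|\le r$ cannot hold for all $k\ge0$.*

*Proof.* Choose $\epsilon\in(0,1/2)$ with $1-\sigma-\epsilon>\sqrt\sigma$. Apply Lemma 3.3 on a compact neighborhood of $(0,u^*)$. Take $r$ small with $4Cr\le\epsilon$, and set $\delta=\sigma\delta_0$ and $\Gamma=2C/(\sigma\epsilon)$. Assume that the bounds hold for all $k$.

If $\|s_k\|\ge\Gamma\mu_k$, then $\Delta_k\le2Cr\|s_k\|+C\mu_k/\sigma\le\epsilon\|s_k\|$. Hence
$$\|s_{k+1}\|\ge(1-\sigma-\epsilon)\|s_k\|\ge\Gamma\mu_{k+1},\qquad\|\xi_k\|\ge\|s_k\|/2 .$$
By induction these inequalities hold for all $k$, and $\|s_k\|^2/\mu_k\to\infty$.

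For small $r$, Taylor's formula and the hypothesis on $h''(0)$ give $\|R_k\|\ge\gamma\sigma^2\|\xi_k\|^2$ for some constant $\gamma>0$. By (3.10),
$$\|u_{k+1}-b_k\|\ge\gamma\sigma\|s_k\|^2/(4\mu_k)\to\infty .$$
This is impossible, because $u_{k+1}$ and $b_k$ are bounded. □

For small $\mu_0$, some of the starting points allowed in Theorem 4.2 satisfy $\|s_0\|\ge\Gamma\mu_0$ and $u_0=u^*$. Its conclusion (i) is therefore false for $\sigma<\sigma_*$.

## 5 Nonunique multipliers and nonunique minimizers

Let $x^*$ be feasible for (1.1) and satisfy Assumption 2.1, and put $A=\nabla c(x^*)$. The MFCQ holds if $A$ has full column rank and $A^\top d=0$, $d_{\mathcal A}>0$ for some $d$. The set $\Lambda$ of multipliers $(y,z)$ at $x^*$ is then compact [7].

Let $\Lambda^+$ be the convex set of those $(y,z)\in\Lambda$ for which $z_{\mathcal A}>0$ and $\nabla^2_{xx}\ell(x^*,y,z)$ is positive definite on $\{d:A^\top d=0,\ d_{\mathcal A}=0\}$. These are the multipliers that satisfy strict complementarity and second-order sufficiency.

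**Proposition 5.1** *Let the MFCQ hold at $x^*$, and let $(y^*,z^*)$ maximize $\prod_{i\in\mathcal A}z_i$ over $\Lambda$. If $(y^*,z^*)\in\Lambda^+$, then Assumptions 2.2, 2.3(a) and 2.4 hold at $w^*=(x^*,y^*,z^*)$.*

*Proof.* Assumption 2.2 is clear. Let $\xi\in T$. Then $\xi^x_{\mathcal A}=0$, $\xi^z_{\mathcal I}=0$ and $A^\top\xi^x=0$. The first block of $F'(w^*)\xi=0$ gives $(\xi^x)^\top\nabla^2_{xx}\ell(w^*)\xi^x=0$, so $\xi^x=0$. Thus
$$T=\{(0,\xi^y,\xi^z):A\xi^y=\xi^z,\ \xi^z_{\mathcal I}=0\},$$
and $w^*+T$ coincides with $\{x^*\}\times\Lambda$ near $w^*$. Consequently $\Phi$ has a maximum at $0$. Its Hessian is $\Phi''(0)[\xi,\xi]=-\sum_{\mathcal A}(\xi_i^z/z_i^*)^2$, which is negative definite on $T$ because $A$ is injective. □

In this setting $M(s)=M(0)+L(s)$ with $L$ linear. The next lemma has a complex parameter, which will serve to locate a spectrum.

**Lemma 5.2** *Under the hypotheses of Proposition 5.1, let $u\in T^\perp$ satisfy $u^x_{\mathcal A}>0$. Let $s\in T$ and $\theta\in\mathbb C$ satisfy $w^*+(\operatorname{Re}\theta)s\in\{x^*\}\times\Lambda^+$. Then the operator*
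$$(\xi,b)\mapsto J(0,u)(\xi,b)+\theta L(s)b$$
*is injective on the complexification of $T\times T^\perp$. In particular, $u$ is a regular direction.*

*Proof.* Put $H_\theta=\nabla^2_{xx}\ell(w^*)+\theta\sum_js_j^y\nabla^2c_j(x^*)$ and $z_\theta=z^*+\theta s^z$. By (3.6), an element of the kernel satisfies
$$H_\theta b^x+Ab^y-b^z+\sum_j\xi_j^y\nabla^2c_j(x^*)u^x=0,\qquad A^\top b^x=0,$$
$$(z_\theta)_ib_i^x+x_i^*b_i^z+u_i^x\xi_i^z=0\quad(1\le i\le n).$$
Since $\xi^z=A\xi^y$ and $\xi^z_{\mathcal I}=0$,
$$0=(\overline{b^x})^\top\xi^z=-\sum_{i\in\mathcal A}(z_\theta)_i|b_i^x|^2/u_i^x .$$
Taking real parts gives $b^x_{\mathcal A}=0$. It follows that $\xi^z=0$, so $\xi=0$, and that $b^z_{\mathcal I}=0$.

The first equation now gives $(\overline{b^x})^\top H_\theta b^x=0$. The real part of this number is $(\overline{b^x})^\top H_{\operatorname{Re}\theta}b^x$, so $b^x=0$. Then $b$ belongs to the complexifications of both $T$ and $T^\perp$, and $b=0$. □

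Theorem 4.1 therefore applies in arbitrarily wide neighborhoods of the central path.

**Corollary 5.3** *Under the hypotheses of Proposition 5.1, for every $\Gamma\ge1$ there is $\delta>0$ with the following property. Let $\{\mu_k\}$ be nonincreasing and satisfy (4.1), and let*
$$\|w_0-w^*\|\le\delta,\qquad\|F(w_0)\|\le\Gamma\mu_0,\qquad X_0z_0\ge\mu_0e/\Gamma .$$
*Then (1.3) is well defined, $v_k>0$ for $k\ge1$, and $x_k=x(\mu_k)+o(\mu_k)$. The multipliers converge to a point of $\Lambda$, which is $(y^*,z^*)$ if $\sum\sigma_k=\infty$.*

*Proof.* By (2.3), $\|u_0\|=O(\Gamma)$. For small $\delta$ and $i\in\mathcal A$, we have $(u_0)_i^x=(x_0)_i/\mu_0\ge1/(2\Gamma z_i^*)$. By Lemma 5.2, these bounds define a compact set of regular directions, and Theorem 4.1 applies. □

If $u_0$ is near $u^*$, the initial multiplier need not be near the center. It may lie anywhere in the image of $\Lambda^+$ under the homothety of ratio $1/2$ about the center.

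**Theorem 5.4** *Under the hypotheses of Proposition 5.1, let $\bar s\in T$ satisfy $w^*+2\bar s\in\{x^*\}\times\Lambda^+$. There is $\delta>0$ such that the conclusions of Corollary 5.3 hold whenever $\{\mu_k\}$ is nonincreasing and satisfies (4.1), $\|s_0-\bar s\|\le\delta$ and $\|u_0-u^*\|\le\delta$.*

*Proof.* For $b\in T^\perp$, let $Eb$ be the $T^\perp$-component of $J(0,u^*)^{-1}L(\bar s)b$. The operator $J(0,u^*)^{-1}J(\theta\bar s,u^*)$ is block triangular, with diagonal blocks $I$ and $I+\theta E$. By Lemma 5.2 and the convexity of $\Lambda^+$, it is invertible when $0\le\operatorname{Re}\theta\le2$. If $E$ had an eigenvalue $\lambda$ with $\operatorname{Re}\lambda\le-1/2$, then $\theta=-1/\lambda$ would lie in this strip, a contradiction. So the spectrum of $I+2E$ lies in the open right half-plane.

By Lyapunov's theorem, there is an inner product on $T^\perp$, with norm $|\cdot|$, such that $\langle b,(I+2E)b\rangle>0$ for $b\ne0$. For $t\in[0,1]$ and $b\neq0$,
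$$|(I+tE)b|^2-|tEb|^2=(1-t)|b|^2+t\langle b,(I+2E)b\rangle>0 .$$
By compactness, there is $q<1$ such that $|t(I+tE)^{-1}Eb|\le q|b|$ for all $t\in[0,1]$ and all $b$.

Apply Lemma 3.3 on a compact neighborhood $Q$ of the segment $\{(t\bar s,u^*):0\le t\le1\}$. Put
$$\pi_k=\prod_{j<k}(1-\sigma_j),\qquad g_k=\|s_k-\pi_k\bar s\|,\qquad\omega_k=u_k-u^* .$$
Here $\kappa=0$ and $M'(s)s=L(s)$. As long as $(s_k,u_k)\in Q$, (3.8) gives
$$\omega_{k+1}=\pi_k(I+\pi_kE)^{-1}E\omega_k+O\big((g_k+|\omega_k|)|\omega_k|+\eta_k\big).$$
Together with (3.9) and (3.10), this yields a constant $C\ge1$ such that
$$|\omega_{k+1}|\le\big(q+C(g_k+|\omega_k|)\big)|\omega_k|+C\eta_k,$$
$$g_{k+1}\le(1-\sigma_k)g_k+C\sigma_k(|\omega_k|+\eta_k).$$

Choose $\epsilon>0$ with $C(2C+1)\epsilon\le(1-q)/2$, small enough that the bounds $|\omega_k|\le\epsilon$ and $g_k\le2C\epsilon$ imply $(s_k,u_k)\in Q$. Choose $\delta\le\delta_0$ so that these bounds hold for $k=0$ and $C\delta\le(1-q)\epsilon/2$. The two inequalities then propagate the bounds to all $k$.

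It follows that $|\omega_{k+1}|\le\frac{1+q}2|\omega_k|+C\eta_k$, so $\omega_k\to0$. By (4.4), $x_k=x(\mu_k)+o(\mu_k)$. For small $\epsilon$ and $\delta$, positivity follows as in (3.2), since $z_{\mathcal A}$ is bounded away from zero near the segment. If $\sum\sigma_k=\infty$, then $\pi_k\to0$, and $g_k\to0$ by (2.1). Otherwise $s_k$ converges, because $s_{k+1}-s_k=O(\sigma_k)$. □

Flat solution manifolds also arise in convex problems, where minimizers and multipliers may be nonunique at the same time.

**Proposition 5.5** *Let $f$ be convex and $C^4$, and let $c$ be affine with $A$ of full column rank. Assume that (1.1) has a strictly feasible point, a bounded solution set $\mathcal X$, and a strictly complementary primal-dual solution. Assume also that, for some $\gamma>0$, $f$ exceeds its optimal value by at least $\gamma\operatorname{dist}(x,\mathcal X)^2$ at all feasible $x$ near $\mathcal X$. Then Assumptions 2.1–2.4 hold with $h=0$ at some solution $w^*$.*

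*Proof.* The solution set of (1.2) is a product $\mathcal X\times\Lambda$ of compact convex sets. Let $(\mathcal A,\mathcal I)$ be the partition defined by the strictly complementary solution. Then $x_{\mathcal A}=0$ on $\mathcal X$ and $z_{\mathcal I}=0$ on $\Lambda$. Let $x^*$ maximize $\prod_{\mathcal I}x_i$ on $\mathcal X$, and let $(y^*,z^*)$ maximize $\prod_{\mathcal A}z_i$ on $\Lambda$. Assumption 2.2 holds at this point.

Put $H=\nabla^2f(x^*)$ and $V=\{d:A^\top d=0,\ d_{\mathcal A}=0,\ Hd=0\}$. The gradient of $f$ equals $z^*-Ay^*$ throughout $\mathcal X$, so $\mathcal X\subset x^*+V$. For $d\in V$ and small $t$, the point $x^*+td$ is feasible and $f(x^*+td)=f(x^*)+o(t^2)$. Hence $\operatorname{dist}(x^*+td,\mathcal X)=o(t)$. The tangent cone to the convex set $\mathcal X$ at $x^*$ is thus all of $V$, so $x^*$ is interior to $\mathcal X$ relative to $x^*+V$.

If $\xi\in T$, then $(\xi^x)^\top H\xi^x=0$ as in Proposition 5.1, so $H\xi^x=0$. Therefore $T=V\times W$, where $W=\{(\xi^y,\xi^z):A\xi^y=\xi^z,\ \xi^z_{\mathcal I}=0\}$. It follows that $w^*+s\in\mathcal X\times\Lambda$ for small $s\in T$, so we may take $h=0$. By the choice of $w^*$, $\Phi'(0)=0$. The Hessian $\Phi''(0)$ is block diagonal, positive definite on $V$ and negative definite on $W$. □

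## 6 Practical algorithms

We now turn to Algorithm 7.1 of [3]. It uses a target $\mu^+\in(0,\mu)$, a tolerance $\varepsilon(\mu)$ and a fraction $\tau(\mu)\in(0,1)$. As $\mu\downarrow0$, these satisfy $\mu^2=o(\mu^+)$ and
$$0<\liminf\frac{\varepsilon(\mu)}\mu\le\limsup\frac{\varepsilon(\mu)}\mu<\infty,\qquad\limsup\,(1-\tau(\mu))\frac{\mu+\varepsilon(\mu)}{\mu^+}<1. \tag{6.1}$$
Each outer iterate has $v_k>0$ and passes the test
$$\|F(w_k)-\mu_k\tilde e\|\le\varepsilon(\mu_k). \tag{6.2}$$
An outer iteration has three steps.

1. Compute the Newton direction $d$ at $w_k$ for the parameter $\mu_k^+$.
2. Take the largest $\alpha_k\in(0,1]$ with $v_k+\alpha_kd^v\ge(1-\tau(\mu_k))v_k$, and set $\mu_{k+1}=\mu_k+\alpha_k(\mu_k^+-\mu_k)$.
3. From $w_k+\alpha_kd$, perform inner iterations until the test is passed for $\mu_{k+1}$.

The inner solver is left unspecified in [3]. We assume that, near $w^*$, it takes the unit Newton step for $F(w)=\mu_{k+1}\tilde e$ whenever that step keeps $v>0$.

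Let $K_\rho=\{u\in T^\perp:\|M(0)u-\tilde e\|\le\rho\}$. This compact set consists of regular directions when $\rho$ is small. The same is true for every $\rho$ if $T=\{0\}$. By Lemma 5.2, it is true for every $\rho<1$ in the setting of Proposition 5.1, since then $z_i^*u_i^x\ge1-\rho$ for $i\in\mathcal A$.

**Theorem 6.1** *Let Assumptions 2.1–2.4 be satisfied with $h=0$. Assume that $K_\rho$ consists of regular directions and that $\limsup\varepsilon(\mu)/\mu<\rho$. There is $\delta>0$ such that, if the above algorithm generates an infinite sequence with $\mu_k\to0$ and with a cluster point within $\delta$ of $w^*$, then*

*(i) $\{w_k\}$ converges to a solution of (1.2);*

*(ii) for all large $k$, $\alpha_k=1$ and no inner iteration is performed;*

*(iii) $\operatorname{dist}(w_k,S)/\mu_k$ has a finite positive limit. So does $\|x_k-x^*\|/\mu_k$ in case (a), if $\mathcal A\ne\emptyset$.*

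*Proof.* Fix $\chi<1$ such that $1-\tau(\mu)\le\chi\mu^+/(\mu+\varepsilon(\mu))$ for small $\mu$. We apply Theorem 4.1 with $K=K_\rho$ and a small $r$.

Take a large index $k_0$ with $\|w_{k_0}-w^*\|\le2\delta$. By (6.2) and (2.3), $u_{k_0}$ is bounded by a constant. By (3.3),
$$\|M(0)u_{k_0}-\tilde e\|\le\varepsilon(\mu_{k_0})/\mu_{k_0}+O(\delta+\mu_{k_0})\le\rho$$
for small $\delta$.

From $k_0$ on, list the outer and inner steps in a single sequence. An inner step has $\sigma=1$ and $\eta=\mu$. As long as all the steps are unit steps, the proof of Theorem 4.1(i) applies to this list. In particular, the next unit step keeps $v>0$, so it is accepted if it is an inner step.

Consider an outer unit step from $w$ to $w^+$; we argue as in [3, Theorem 6.3]. For $i\in\mathcal A$, (6.2) gives $x_iz_i\le\mu+\varepsilon(\mu)$, while (3.1) gives $x_i^+z_i=\mu^+(1+O(r))$. For small $r$,
$$\frac{x_i^+}{x_i}\ge\chi\frac{\mu^+}{\mu+\varepsilon(\mu)}\ge1-\tau(\mu).$$
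The same holds for $z_i$ with $i\in\mathcal I$. For the other components of $v$, the ratio is $1+O(r)\ge\chi\ge1-\tau(\mu)$. By induction, all the steps are unit steps.

Along the list, $\eta\to0$, so Theorem 4.1 applies in full and gives (i) and (iii). If there were infinitely many inner steps, the series $\sum\sigma$ would diverge along the list. By Theorem 4.1(iii), the residual would be $o(\mu)$. By (6.1), every sufficiently late point would then pass the test, and no further inner step would occur. This contradiction proves (ii). □

## 7 Examples

**Example 7.1** Consider the linear program
$$\min\ x_1+x_2+x_3\quad\text{s.t.}\quad x_1+x_2-2x_3=0,\quad x\ge0 .$$
The solution is $x^*=0$, and the MFCQ holds. The multipliers are $z=e+y(1,1,-2)$ with $-1\le y\le1/2$, and $\Lambda^+$ is the open interval. The center is $y=0$, and $w(\mu)=(\mu e,0,e)$.

Start from $x=(t+\zeta,\,t-\zeta,\,t)$ and $z=e+y(1,1,-2)$, with $t\ne0$ and $y\ne-1$. The Newton step preserves this form. Solving the three linearized complementarity equations gives
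$$t^+=\mu^+,\qquad y^+=\Big(1-\frac{\mu^+}t\Big)y,\qquad\frac{\zeta^+}{\mu^+}=\frac y{1+y}\,\frac\zeta t .$$
These formulas show three things.

- If $t_0=\mu_0$, then $y_k=y_0\prod_{j<k}(1-\sigma_j)$. For $y_0\neq0$, $\sigma_j<1$ and $\sum\sigma_j<\infty$, the multipliers do not converge to the center, and (1.4) fails.
- If $y_0\ne0$ and $\mu_1$ are fixed and $t_0\downarrow0$, then $|y_1|\to\infty$. So no ball around $w^*$ can replace the set of starting points of Theorem 4.1.
- Let $t_0=\mu_0$, $\zeta_0\ne0$ and $-1<y_0<-1/2$. Take $\mu_{k+1}=\mu_k^{3/2}$ with $\mu_0$ so small that $\lim y_k<-1/2$. Then $|\zeta_k|/\mu_k\to\infty$, and both tangency and positivity are lost. The factor $2$ in Theorem 5.4 therefore cannot be replaced by a smaller one.

**Example 7.2** Let $n=2$, $m=0$ and $f(x)=(\|x-2e\|^2-1)^2$. The minimizers form a circle inside the positive orthant, with $z=0$. At $x^*=(2+1/\sqrt2)e$, the kernel of $F'(w^*)$ is the tangent line to this circle. On the circle,
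$$\varphi=-\log(2+\cos\vartheta)-\log(2+\sin\vartheta),$$
and this function has a nondegenerate minimum at $\vartheta=\pi/4$. Assumptions 2.1–2.4 hold and $h''(0)\neq0$. Both Theorem 4.2 and Proposition 4.3 apply, so $\sigma_*$ is the exact stability threshold for constant reduction ratios on this problem.

## 8 Conclusions

The path-following property of [3] does not require a nonsingular Jacobian. Near a strictly complementary solution manifold satisfying Assumptions 2.1–2.4, the unmodified iteration acts as a Newton method damped along the manifold by $\mu_{k+1}/\mu_k$. On a flat manifold, this permits every order of convergence below two, and the sum of the damping factors decides whether convergence to the center is guaranteed. On a curved manifold, a constant reduction ratio below $(3-\sqrt5)/2$ can make the iterates leave the path. The analysis is local, and it does not cover the failure of strict complementarity or a degenerate center.
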